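# Pixel Labeling with Tree Metrics in Two Min-Cost Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Felzenszwalb, Pap, Tardos and Zabih showed that a pixel labeling energy built from distances in a tree of labels $\mathcal{L}$ can be minimized with the equivalent of $O(\log|\mathcal{L}|)$ min cuts. We show that the number of flow computations need not grow with $|\mathcal{L}|$. For every tree and every neighborhood system with non-negative weights, a global minimum is found by two min-cost flows on networks of linear size, plus linear additional time. The proof reduces the problem to two labeling problems on a path, and this reduction also holds for data terms that are convex on the tree. A second algorithm uses parametric max flow and needs $O(|\mathcal{L}|+nM\log(2+n^2/M))$ operations for real weights, where $n$ counts the variables and $M$ counts variables and neighbor pairs. This extends Hochbaum's bound from paths to all trees. Our flow problems have costs or a parameter; we do not claim that a constant number of ordinary max flows suffices.

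## 1. Pixel Labeling on a Tree of Labels

In a pixel labeling problem each pixel receives a label that should agree with its observation and with the labels of its neighbors. When disagreement is measured by distance in a tree, the best labeling can be computed exactly. Kolen [10] did this with one min cut per tree edge. Felzenszwalb, Pap, Tardos and Zabih [4] reduced the work to that of $O(\log|\mathcal{L}|)$ min cuts by repeatedly splitting the tree.

When the tree is a path the logarithm is known to be avoidable. One parametric max flow solves the problem [8], and so does one min-cost flow. Both methods rely on the labels being linearly ordered. We show that an arbitrary tree costs no more than two paths.

### 1.1. The energy

Let $V=\{1,\dots,n\}$ be the variables and let $\mathcal{N}$ be a set of $m$ neighbor pairs with weights $\lambda_{ij}\ge0$. We call $M=n+m$ the *size* of the problem. The labels are the $k=|\mathcal{L}|\ge2$ nodes of a tree $T$ with non-negative edge lengths and distance $d_T$. Given observations $o_i\in\mathcal{L}$ and weights $\lambda_i\ge0$, the energy of [4] is

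$$E(x)=\sum_{i\in V}\lambda_i\,d_T(x_i,o_i)+\sum_{(i,j)\in\mathcal{N}}\lambda_{ij}\,d_T(x_i,x_j).\qquad(1)$$

Root $T$ anywhere and name the labels $1,\dots,k$ in depth-first preorder, so that the root is $1$. The descendants of $a$, including $a$, then form an interval $T_a=\{a,\dots,\ell(a)\}$. We write $a\preceq b$, and call $a$ an *ancestor* of $b$, if $b\in T_a$. Two labels are *unrelated* if their subtrees are disjoint. The depth $\operatorname{dep}(a)$ is the number of edges between $a$ and the root. For $a\ne1$, let $p(a)$ be its parent and $w_a$ the length of the edge joining them.

We also treat the more general energy of Gridchyn and Kolmogorov [6],

$$E(x)=\sum_{i\in V}g_i(x_i)+\sum_{(i,j)\in\mathcal{N}}\lambda_{ij}\,d_T(x_i,x_j).\qquad(2)$$

A data term is described by its *slopes* $s_i(a)$, $a\neq1$, where $g_i(a)-g_i(p(a))=w_as_i(a)$. By *convex data terms* we mean that each slope can be evaluated in constant time, and that a label $o_i$ is given, such that

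- **(C1)** $s_i(a)\le s_i(b)$ if $a\preceq b$;
- **(C2)** $s_i(a)+s_i(b)\ge0$ if $a$ and $b$ are unrelated;
- **(C3)** $s_i(a)\le0$ if $a\preceq o_i$, and $s_i(a)\ge0$ otherwise.

For positive edge lengths, (C1) and (C2) say that $g_i$ is convex along every path of $T$, and (C3) then holds for any minimizer $o_i$ of $g_i$. The energy (1) is the case in which $s_i(a)=-\lambda_i$ for $a\preceq o_i$ and $s_i(a)=\lambda_i$ otherwise.

A *path problem* has an interval of integers as its label set. Its smoothness terms are $\lambda_{ij}|y_i-y_j|$, and its data terms are convex functions of one integer, given by their slopes. This is (2) on a path with unit lengths, rooted at its smallest label.

### 1.2. An example

Let $T$ be a star with root $1$, leaves $2,3,4$ and unit lengths. Three pixels are held at the three leaves by large data weights. A fourth pixel has no data term and is joined to each of them with weight 1. Its best label is the root, which costs 3, while each leaf costs 4.

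Now forget the tree and treat the labels as numbers. The fourth pixel then takes the median value $3$. This label is wrong, but the correct label is one of its ancestors.

We will prove that this always happens. Solving the problem on the preorder numbers confines every variable to a single path towards the root. Only the depth of each variable is left to choose, and we will show that this choice is a second path problem.

### 1.3. Summary of results

**Theorem 1.1** *Let $T$ and $\mathcal{N}$ be arbitrary, with non-negative lengths and weights.*

*(a) For convex data terms, the energy (2) can be minimized by solving two path problems with at most $|\mathcal{L}|$ labels each. The first has $n$ variables and $m$ pairs. The second has $n+m$ variables and $2m$ pairs. Their slopes can be evaluated in constant time, and all other work takes deterministic time $O(|\mathcal{L}|+M)$.*

*(b) The energy (1) can be minimized by two min-cost flow computations and $O(|\mathcal{L}|+M)$ additional time. Both networks have $O(M)$ nodes and arcs. Their capacities are among the $\lambda_i$ and $\lambda_{ij}$, and their costs are integers of magnitude $O(M)$.*

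The fastest known max flow algorithms for general sparse graphs with integer capacities are special cases of min-cost flow algorithms [2, 16]. Wice [16, Theorem 2.1] solves a min-cost flow problem of size $M$, with integer data of magnitude at most $W$, in expected time $O(M\log^\gamma(M+W))$ for a constant $\gamma$. So if the $\lambda_i$ and $\lambda_{ij}$ are integers of at most $W$, we minimize (1) in expected time

$$O\big(|\mathcal{L}|+M\log^\gamma(M+W)\big).$$

Using the same solver in [4] gives this bound multiplied by $\log|\mathcal{L}|$.

The second path problem in Theorem 1.1 has one extra variable per neighbor pair. This is costly for solvers whose running time depends strongly on the number of nodes. Our second algorithm avoids the extra variables.

**Theorem 1.2** *For convex data terms and non-negative real lengths and weights, the energy (2) can be minimized deterministically with*

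$$O\big(|\mathcal{L}|+nM\log(2+n^2/M)\big)$$

*arithmetic operations and comparisons.*

Section 3 proves Theorem 1.1 and section 4 proves Theorem 1.2. Section 5 gives consequences for laminar families of cuts and for one-dimensional signals.

## 2. Related Work

Facility location on a tree was reduced to min cuts by Picard and Ratliff [14] and Kolen [10]. The algorithm of [4] takes $O((|\mathcal{L}|+f)\log|\mathcal{L}|)$ time, where $f$ is the time for one max flow. Gridchyn and Kolmogorov [6] extended it to convex data terms, again with $O(\log|\mathcal{L}|)$ max flows. We know of no better reduction for general trees, even when min-cost or parametric flows are allowed.

The closest precedents for our approach concern stars. For the star arising in Kovtun's method, [6, Remark 1] observes that the cuts above the last level of the recursion form one parametric max flow. The isolating cut lemma of Li and Panigrahi [12] likewise first confines each cut to a region and then solves inside the regions. Our first pass carries this idea to every tree. On a star the problem left after that pass is a single min cut. On a general tree the regions are nested, to a depth that can be linear in $|\mathcal{L}|$, and our two algorithms are two ways of handling them together.

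### 2.1. Algorithms for path problems

Hochbaum solved path problems using the parametric max flow algorithm of Gallo, Grigoriadis and Tarjan [5].

**Theorem 2.1** *(Hochbaum [8]) A path problem with $n$ variables, size $M$ and $q\ge2$ labels, whose slopes can be evaluated in constant time, can be solved with $O(nM\log(2+n^2/M)+n^2\log q)$ operations.*

The last term is $n\log q$ in [8]. The weaker form is enough here, and it leaves time to evaluate sums of data terms one slope at a time.

For comparison with Theorem 1.2, using $O(nM)$-time max flow [9, 13] in [4] gives $O((|\mathcal{L}|+nM)\log|\mathcal{L}|)$. When $|\mathcal{L}|=n^{\Theta(1)}$ our bound is never larger, and it is asymptotically smaller when $m=n^{2-o(1)}$. At the extremes $m=O(n)$ and $m=\Theta(n^2)$ there are special max flow algorithms that save a factor $\log n$ [13, 3], and Theorem 1.2 does not improve on using those in [4]. For sparse graphs our gain comes from Theorem 1.1.

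### 2.2. Decomposing the energy into cuts

The facts in this subsection are known [14, 10, 6]. We include proofs in the form we need.

For $X\subseteq V$, let $\operatorname{cut}(X)$ be the total weight of the pairs with exactly one member in $X$. This function is submodular, and $\operatorname{cut}(X)=\operatorname{cut}(V\setminus X)$. For $s\in\mathbb{R}^V$ define

$$F_s(X)=\operatorname{cut}(X)+\sum_{i\in X}s_i.$$

**Lemma 2.2** *Let $X$ minimize $F_s$ and let $Y$ minimize $F_\sigma$.*

*(i) If $s_i\ge\sigma_i$ for all $i$, then $X\cap Y$ minimizes $F_s$.*

*(ii) If $s_i\ge-\sigma_i$ for all $i$, then $X\setminus Y$ minimizes $F_s$.*

PROOF: For (i) we use submodularity, then $F_\sigma(Y)\le F_\sigma(X\cup Y)$, and then the hypothesis:

$$\operatorname{cut}(X\cap Y)-\operatorname{cut}(X)\le\operatorname{cut}(Y)-\operatorname{cut}(X\cup Y)\le\sum_{i\in X\setminus Y}\sigma_i\le\sum_{i\in X\setminus Y}s_i.$$

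Hence $F_s(X\cap Y)\le F_s(X)$.

For (ii), symmetry gives $F_{-\sigma}(V\setminus Z)=F_\sigma(Z)-\sum_{i\in V}\sigma_i$ for every $Z$. So $V\setminus Y$ minimizes $F_{-\sigma}$, and (i) applies. ■

Write $F_a$ for $F_s$ with $s=(s_i(a))_{i\in V}$. For a labeling $x$, let $X_a(x)=\{i:x_i\in T_a\}$. The edge above $a$ lies between two labels exactly when one of them is in $T_a$ and the other is not. Therefore

$$E(x)=\sum_i g_i(1)+\sum_{a\ne1}w_aF_a(X_a(x)).\qquad(3)$$

Call $x$ *cut-optimal* if $X_a(x)$ minimizes $F_a$ for every $a\ne1$. By Lemma 2.2(i) the minimizers of $F_a$ are closed under intersection, so there is a smallest one, which we denote by $S_a$.

**Theorem 2.3** *Assume (C1) and (C2). There is a labeling $x^*$ with $X_a(x^*)=S_a$ for all $a\ne1$. Every cut-optimal labeling minimizes $E$. If all edge lengths are positive, every minimizer of $E$ is cut-optimal.*

PROOF: If $a\preceq b$, then $S_b\cap S_a$ minimizes $F_b$ by (C1) and Lemma 2.2(i), so $S_b\subseteq S_a$. If $a$ and $b$ are unrelated, then $S_b\setminus S_a$ minimizes $F_b$ by (C2) and Lemma 2.2(ii), so $S_a\cap S_b=\emptyset$.

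Thus for each $i$ the root and the labels $a$ with $i\in S_a$ form a path descending from the root. Let $x_i^*$ be its last label. Then $X_a(x^*)=S_a$. So all terms of (3) can be minimized at once, and the other two claims follow. ■

## 3. The Two-Pass Algorithm

**First pass.** Solve a path problem on the labels $1,\dots,k$, with the variables and neighbor weights of the original problem. For the energy (1) it is

$$E_1(y)=\sum_i\lambda_i|y_i-o_i|+\sum_{(i,j)\in\mathcal{N}}\lambda_{ij}|y_i-y_j|.\qquad(4)$$

Write $\sigma_i(t)$ for the slope of the $i$-th data term between $t-1$ and $t$, for $2\le t\le k$. In (4) it is $-\lambda_i$ for $t\le o_i$ and $\lambda_i$ for $t>o_i$.

For general convex data terms, let $A_i$ be the set of non-root ancestors of $o_i$, and use the slopes

$$\sigma_i(t)=\begin{cases}\min\{s_i(b): b\in A_i,\ b\ge t\}&\text{if }t\le o_i,\\ 0&\text{if }o_i<t\le\ell(o_i),\\ \max\{-s_i(b): b\in A_i,\ \ell(b)<t\}&\text{if }t>\ell(o_i).\end{cases}\qquad(5)$$

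In the first and third cases $b=o_i$ qualifies, so $\sigma_i(t)$ is well defined. Let $y$ be any minimizer of the first problem.

**Second pass.** Let $D$ be the largest depth in $T$. For $0\le t\le D$, let $y_i[t]$ be the ancestor of $y_i$ at depth $\min(t,\operatorname{dep}(y_i))$. For each pair in $\mathcal{N}$, let $h_{ij}$ be the depth of the lowest common ancestor $\operatorname{lca}(y_i,y_j)$.

Define $\psi_i$ on $\{0,\dots,D\}$ by $\psi_i(0)=0$ and

$$\psi_i(t)-\psi_i(t-1)=\begin{cases}s_i(y_i[t])&\text{if }t\le\operatorname{dep}(y_i),\\ \kappa_i&\text{if }t>\operatorname{dep}(y_i).\end{cases}$$

For the energy (1) take $\kappa_i=\lambda_i$. For general convex terms take $\kappa_i=\max(0,s_i(y_i))$, or $\kappa_i=0$ if $y_i$ is the root. In both cases $\psi_i$ is convex by (C1), and it is non-decreasing beyond $\operatorname{dep}(y_i)$.

The second problem has a variable $z_i$ for each $i\in V$ and a variable $u_{ij}$ for each pair, all with labels $0,\dots,D$. With $r^+=\max(r,0)$, its energy is

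$$E_2(z,u)=\sum_i\psi_i(z_i)+\sum_{(i,j)\in\mathcal{N}}\lambda_{ij}\Big(|z_i-u_{ij}|+|z_j-u_{ij}|+2(u_{ij}-h_{ij})^+\Big).\qquad(6)$$

This is a path problem on the graph obtained by subdividing every pair of $\mathcal{N}$. We compute any minimizer $(z,u)$ and output $x_i=y_i[z_i]$.

### 3.1. Proof of correctness

The subtree $T_a$ is cut out of the preorder by two thresholds, $a$ and $\ell(a)+1$. We first compare the slopes at these thresholds with the slope at $a$ in the tree.

**Lemma 3.1** *For both (4) and (5), each $\sigma_i$ is non-decreasing, and every $a\ne1$ satisfies*

$$s_i(a)\ge\sigma_i(a),\qquad\text{and}\qquad s_i(a)\ge-\sigma_i(\ell(a)+1)\ \text{ if }\ell(a)<k.\qquad(7)$$

PROOF: For (4), monotonicity is clear, and (7) is immediate when $s_i(a)=\lambda_i$. Otherwise $a\le o_i\le\ell(a)$, and both inequalities hold with equality.

For (5), the values in the first case are non-positive by (C3), and they are minima over sets that shrink as $t$ grows. The values in the third case are non-negative, and they are maxima over sets that grow. So $\sigma_i$ is non-decreasing.

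Consider the first inequality of (7).

- If $a>\ell(o_i)$, then $\sigma_i(a)=-s_i(b)$ for some $b$ with $\ell(b)<a$. The labels $a$ and $b$ are unrelated, so (C2) applies.
- If $a\in A_i$, then $a\le o_i$ and $a$ takes part in the minimum defining $\sigma_i(a)$.
- In the remaining case $\sigma_i(a)\le0\le s_i(a)$.

For the second inequality put $t=\ell(a)+1$.

- If $t\le o_i$, then $\sigma_i(t)=s_i(b)$ for some $b>\ell(a)$. Again $a$ and $b$ are unrelated, and (C2) applies.
- If $a\in A_i$, then $t>\ell(o_i)$ and $a$ takes part in the maximum defining $\sigma_i(t)$.
- In the remaining case $\sigma_i(t)\ge0$ and $s_i(a)\ge0$. ■

Let $V_a=\{i:y_i\in T_a\}$ be the set of variables that the first pass places in the subtree of $a$. The next lemma is the basis of both algorithms.

**Lemma 3.2** *If $X$ minimizes $F_a$, then so does $X\cap V_a$. Consequently $S_a\subseteq V_a$ for all $a\ne1$, and $x_i^*\preceq y_i$ for all $i$.*

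PROOF: Let $Y_t=\{i:y_i\ge t\}$, so that $Y_{k+1}=\emptyset$. The first problem has convex data terms and unit lengths. By Theorem 2.3 applied to it, $Y_t$ minimizes $F_{\sigma(t)}$ for $2\le t\le k$. Since $T_a$ is an interval,

$$V_a=Y_a\setminus Y_{\ell(a)+1}.$$

By (7) and Lemma 2.2(i), $X\cap Y_a$ minimizes $F_a$. If $\ell(a)=k$, this set is $X\cap V_a$. Otherwise (7) and Lemma 2.2(ii) let us remove $Y_{\ell(a)+1}$ from it.

Taking $X=S_a$ gives $S_a\subseteq V_a$. Finally, if $x_i^*=a\ne1$, then $i\in S_a\subseteq V_a$, which means $a\preceq y_i$. ■

Two variables confined to different root paths can travel together only down to the depth where their paths separate. The extra variable $u_{ij}$ expresses this.

**Lemma 3.3** *For $z,z',h\in\{0,\dots,D\}$,*

$$\min_{u\in\{0,\dots,D\}}\Big(|z-u|+|z'-u|+2(u-h)^+\Big)=z+z'-2\min(z,z',h).$$

PROOF: The choice $u=\min(z,z',h)$ attains the right side. For any $u$, the expression is at least $|z-z'|=z+z'-2\min(z,z')$. It is also at least $(z-u)+(z'-u)+2(u-h)=z+z'-2h$. The larger of these two bounds is the right side. ■

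**Theorem 3.4** *The output of the two-pass algorithm is cut-optimal, and hence minimizes $E$.*

PROOF: Let $\hat E(x)=\sum_{a\ne1}F_a(X_a(x))$. Up to a constant, this is the energy with the same slopes and all edge lengths equal to 1. Let $\hat E_2(z)=\min_uE_2(z,u)$. By Lemma 3.3,

$$\hat E_2(z)=\sum_i\psi_i(z_i)+\sum_{(i,j)\in\mathcal{N}}\lambda_{ij}\big(z_i+z_j-2\min(z_i,z_j,h_{ij})\big).$$

Take any $z$. Put $x_i=y_i[z_i]$, which has depth $\bar z_i=\min(z_i,\operatorname{dep}(y_i))$. The sum of the slopes $s_i$ from the root to $x_i$ is $\psi_i(\bar z_i)$. The lowest common ancestor of $x_i$ and $x_j$ has depth $\min(\bar z_i,\bar z_j,h_{ij})$, so there are $\bar z_i+\bar z_j-2\min(\bar z_i,\bar z_j,h_{ij})$ edges between them. Hence $\hat E(x)=\hat E_2(\bar z)$.

Replacing $z$ by $\bar z$ does not increase any $\psi_i$. It also leaves $\min(z_i,z_j,h_{ij})$ unchanged, because $h_{ij}$ is at most the depths of $y_i$ and $y_j$. Therefore

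$$\hat E(x)=\hat E_2(\bar z)\le\hat E_2(z).\qquad(8)$$

Let $z_i^*=\operatorname{dep}(x_i^*)$. By Lemma 3.2, $z_i^*\le\operatorname{dep}(y_i)$ and $x_i^*=y_i[z_i^*]$, so $\hat E_2(z^*)=\hat E(x^*)$. For the computed $z$ and the output $x$ we obtain

$$\hat E(x)\le\hat E_2(z)\le\hat E_2(z^*)=\hat E(x^*)=\sum_{a\ne1}\min_XF_a(X).$$

So every $X_a(x)$ minimizes $F_a$. By Theorem 2.3, $x$ minimizes $E$ for the actual edge lengths. ■

### 3.2. Running time

After $O(k)$ preprocessing, lowest common ancestors and ancestors at a given depth can be found in constant time [7, 1]. This gives all the $h_{ij}$ and the output in $O(M)$ time, and each slope of $\psi_i$ in constant time.

By (C1), the minimum and the maximum in (5) are attained at the qualifying $b$ nearest the root. This is $t$ itself if $t\preceq o_i$. Otherwise it is the child of $\operatorname{lca}(t,o_i)$ on the way to $o_i$. So $\sigma_i(t)$ also takes constant time. This proves Theorem 1.1(a).

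For part (b), observe that for the energy (1)

$$\psi_i(z)=\lambda_i|z-h_i|-\lambda_ih_i,\qquad\text{where }h_i=\operatorname{dep}(\operatorname{lca}(y_i,o_i)).$$

Also $2(u-h)^+=|u-h|+|u-0|-h$ for $u\ge0$. Up to constants, both (4) and (6) are therefore weighted sums of $O(M)$ absolute values. The following form of flow duality completes the proof of Theorem 1.1.

**Lemma 3.5** *Consider a path problem with at most $k$ labels and energy $\sum_e\mu_e|\alpha_e(y)|$. Here $\mu_e\ge0$, and each $\alpha_e(y)$ is either $y_i-y_j$, or $y_i-b_e$ for a label $b_e$. Let $K$ be the number of variables plus terms. The coordinatewise least minimizer can be found by one min-cost circulation and $O(k+K)$ additional time. The network has $O(K)$ nodes and arcs, capacities $\mu_e$, and integer costs of magnitude at most $K$.*

PROOF: Use one node per variable and a ground node. A term $y_i-y_j$ gives an arc from $i$ to $j$ of cost 0. A term $y_i-b_e$ gives an arc from $i$ to the ground, whose cost is the rank of $b_e$ among the distinct constants. The ranks are found by bucket sort. The flow $\varphi_e$ on an arc may range over $[-\mu_e,\mu_e]$, which is modeled by two opposite arcs of capacity $\mu_e$ and opposite costs.

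Let $\varphi$ be a min-cost circulation. By flow conservation, $\sum_e\varphi_e\alpha_e(y)$ does not depend on $y$. It is at most the energy of $y$, with equality exactly when

$$\varphi_e<\mu_e\Rightarrow\alpha_e(y)\le0\qquad\text{and}\qquad\varphi_e>-\mu_e\Rightarrow\alpha_e(y)\ge0\qquad\text{for all }e.\qquad(9)$$

So if some labeling satisfies (9), the labelings that satisfy it are exactly the minimizers.

The system (9) consists of inequalities $y_i\le y_j$, lower bounds and upper bounds. By linear programming duality it has a real solution when the constants are replaced by their ranks. Hence no chain of its inequalities leads from a lower bound to a smaller upper bound. This property depends only on the order of the constants, so it also holds for their true values.

Give each variable the largest lower bound that reaches it along such a chain, or the smallest label if there is none. This is the least labeling satisfying (9). To compute it, search from the lower bounds in decreasing order, never visiting a variable twice. ■

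## 4. The Heavy-Path Algorithm

Our second algorithm keeps the first pass and replaces (6) by independent path problems on induced subgraphs of $\mathcal{N}$. A variable may occur in about $\log n$ of them. However, the first pass tells us which variables can enter each subtree, so we can make the number of variables per problem decrease geometrically.

### 4.1. Splitting the tree into chains

We use the heavy path decomposition of Sleator and Tarjan [15], weighting the subtree of $a$ by $|V_a|$. For each label with children, call one child $a$ with the largest $|V_a|$ *heavy* and the others *light*. A light label satisfies $|V_a|\le|V_{p(a)}|/2$.

A *chain* is a maximal sequence $H=(a_1,\dots,a_q)$ of non-root labels in which each label after the first is the heavy child of the previous one. The chains partition the non-root labels. Let $V_H=V_{a_1}$. The *rank* of $H$ is the number of light ancestors of $a_1$, including $a_1$ itself.

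**Lemma 4.1** *A chain of rank $r$ has $|V_H|\le n/2^r$. Distinct chains of equal rank have disjoint sets $V_H$.*

PROOF: On the way from the root to $a_1$ the number $|V_a|$ never grows, and it is at least halved at each light label. This gives the first claim.

Suppose that the first label of $H$ is a proper ancestor of the first label of $H'$. The latter is then not a child of the root, so it must be light, and $H'$ has larger rank than $H$. Hence distinct chains of equal rank start at unrelated labels, and their sets are disjoint. ■

### 4.2. Solving and combining the chains

For each chain $H=(a_1,\dots,a_q)$ with $V_H\ne\emptyset$ we solve a path problem with labels $0,\dots,q$. Its variables are $V_H$, and its pairs are those of $\mathcal{N}$ inside $V_H$. The slope of variable $i$ between $t-1$ and $t$ is

$$s_i(a_t)+\beta_i^H,$$

where $\beta_i^H$ is the total weight of the pairs joining $i$ to $V\setminus V_H$. These slopes are non-decreasing by (C1).

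Let $z^H$ be any minimizer, and put $Z_{a_t}=\{i\in V_H:z_i^H\ge t\}$. If $V_H=\emptyset$, these sets are empty. Different chains may break ties inconsistently, so we combine their answers as follows. The output $x_i$ is the deepest ancestor $a$ of $y_i$ such that $i\in Z_b$ for every non-root $b\preceq a$. The root always qualifies.

**Theorem 4.2** *The output of the heavy-path algorithm is cut-optimal, and hence minimizes $E$.*

PROOF: Let $a=a_t$ belong to the chain $H$. In the path problem for $H$, the cut function at step $t$ is $F_a$ restricted to subsets of $V_H$, because the terms $\beta_i^H$ account for the pairs leaving $V_H$. By Theorem 2.3, $Z_a$ minimizes this restriction. By Lemma 3.2, $S_a\subseteq V_a\subseteq V_H$, so $Z_a$ minimizes $F_a$ over all subsets of $V$. This also holds when $V_H$ is empty.

By the definition of $x$,

$$X_a(x)=V_a\cap\bigcap_{1\ne b\preceq a}Z_b.$$

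Start with $Z_a$ and intersect it with the other sets $Z_b$ one at a time. By (C1) and Lemma 2.2(i), each result minimizes $F_a$. By Lemma 3.2, so does the final intersection with $V_a$. ■

### 4.3. Running time

The numbers $|V_a|$ and the chains take $O(k+n)$ time to compute. A variable $i$ belongs to $V_H$ exactly when the path from the root to $y_i$ meets $H$, and it then meets $H$ in an initial segment. By Lemma 4.1 there are at most $1+\log_2n$ such chains. We list them, with the lengths of the segments, by jumping upwards from chain to chain.

One scan of $\mathcal{N}$ per rank builds the induced subgraphs and the numbers $\beta_i^H$. To find $x_i$, go down the list of chains of $i$ and stop in the first one where $z_i^H$ is less than the length of the segment. If there is none, $x_i=y_i$. The sets $Z_a$ are never formed. All of this takes $O(k+M\log(2n))$ time.

Let $n_H$ and $M_H$ be the number of variables and the size of the problem for $H$. Fix a rank $r$ that has a non-empty problem, and let $M'$ be the sum of the $M_H$ at that rank. By Lemma 4.1, $M'\le M$ and $\sum_Hn_H^2\le n^2/2^r$. The logarithm is concave, and $t\log(2+n^2/t)$ increases with $t$. So, summing over the non-empty problems of rank $r$,

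$$\sum_Hn_HM_H\log\Big(2+\frac{n_H^2}{M_H}\Big)\le\frac n{2^r}\,M'\log\Big(2+\frac{n^2}{M'}\Big)\le\frac n{2^r}\,M\log\Big(2+\frac{n^2}M\Big).$$

We now apply Theorem 2.1 and sum over the ranks. Together with the first pass and the bookkeeping, the total is

$$O\big(k+nM\log(2+n^2/M)+n^2\log k\big).$$

If $k>n^3$, the last term is at most $k^{2/3}\log k=O(k)$. If $k\le n^3$, it is $O(n^2\log n)$. This is absorbed by the middle term, since $M\ge n$ gives $M\log(2+n^2/M)\ge n\log(2+n)$. Theorem 1.2 follows.

## 5. Laminar Cuts and One-Dimensional Signals

Consider an undirected graph of size $M$ with non-negative capacities and a set $R$ of terminals. Let $\mathcal{A}$ be a laminar family of non-empty subsets of $R$, so that any two members are nested or disjoint. Assume it is given by its inclusion forest, with each terminal attached to the smallest member containing it, if there is one. For each $A\in\mathcal{A}$ we want the inclusion-minimal min cut among the vertex sets $X$ with $X\cap R=A$.

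**Corollary 5.1** *All these cuts can be computed by two min-cost flows on networks of size $O(M)$ and $O(M)$ additional time. They are returned as one labeling $x$, with $X_A(x)$ being the cut for $A$.*

PROOF: Add a root above the forest to obtain $T$, which has $O(|R|)$ nodes, and give its edges unit length. Each terminal observes the smallest member containing it, or the root if there is none. Its weight $\lambda_i$ is one more than the total capacity. Other vertices have $\lambda_i=0$, and the capacities serve as the $\lambda_{ij}$. The minimizers of $F_A$ are then exactly the min cuts for $A$, so the cuts we want are the sets $S_A$.

In the second pass, Lemma 3.5 returns the least minimizer. By (8), $z^*$ minimizes $\hat E_2$, so the computed $z$ satisfies $z\le z^*$. Hence $X_A(x)\subseteq S_A$. By Theorem 3.4, $X_A(x)$ minimizes $F_A$, so equality holds. ■

When $\mathcal{A}$ consists of the singletons, these are the minimum isolating cuts, for which [12] uses $\lceil\log_2|R|\rceil+1$ max flows. In that case our second pass has only two labels and is an ordinary min cut.

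The two-pass algorithm changes the neighborhood graph only by subdividing its edges, so solvers for special graphs can also be used. Suppose that $\mathcal{N}$ joins consecutive variables, as in a scan line or a time series. A min cut then takes linear time, and [4] gives $O((|\mathcal{L}|+n)\log|\mathcal{L}|)$.

**Corollary 5.2** *If $\mathcal{N}=\{(i,i+1):1\le i<n\}$, the energy (1) can be minimized in $O(|\mathcal{L}|+n\log\log n)$ time for every tree $T$.*

PROOF: In both (4) and (6) the neighborhood graph is a path on $O(n)$ variables, and the data terms are convex and piecewise linear with $O(1)$ breakpoints. Kolmogorov, Pock and Rolínek [11, section 4.3] minimize such energies over the reals in $O(n\log\log n)$ time. We apply their algorithm to the sums of absolute values from section 3.2.

Clamping a real minimizer to the range of labels keeps it optimal. Now add the same uniform random $\theta\in[0,1)$ to all coordinates and round down. This preserves the expected value of every term, because the constants are integers. So every rounding of positive probability is optimal. Plain rounding down is one of them, and this is the one we use. ■

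## 6. Conclusions

Labeling with a tree metric reduces in linear time to two labeling problems on a path. The first chooses a root path for each variable, and the second chooses a depth on it. For the energy of [4], this replaces $O(\log|\mathcal{L}|)$ max flows by two min-cost flows. Any future speedup for path problems, measured in the size of the neighborhood graph, carries over to all trees.

We have not shown that a constant number of ordinary max flows suffices. By Theorem 1.1, such a result for paths would give the same for every tree. Our bounds are worst-case bounds, and we have not compared implementations with that of [4].

## References

[1] M. A. Bender and M. Farach-Colton. The level ancestor problem simplified. *Theoretical Computer Science*, 321(1):5–12, 2004.

[2] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

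[3] J. Cheriyan, T. Hagerup, and K. Mehlhorn. An $o(n^3)$-time maximum-flow algorithm. *SIAM J. Comput.*, 25(6):1144–1170, 1996.

[4] P. F. Felzenszwalb, G. Pap, É. Tardos, and R. Zabih. Globally optimal pixel labeling algorithms for tree metrics. In *CVPR*, 2010.

[5] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 18(1):30–55, 1989.

[6] I. Gridchyn and V. Kolmogorov. Potts model, parametric maxflow and $k$-submodular functions. In *ICCV*, 2013. arXiv:1310.1771.

[7] D. Harel and R. E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.*, 13(2):338–355, 1984.

[8] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *JACM*, 48(4):686–701, 2001.

[9] V. King, S. Rao, and R. E. Tarjan. A faster deterministic maximum flow algorithm. *J. Algorithms*, 17(3):447–474, 1994.

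[10] A. J. W. Kolen. *Tree Network and Planar Rectilinear Location Theory*. CWI Tract 25, 1986.

[11] V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM J. Imaging Sci.*, 9(2):605–636, 2016. arXiv:1502.07770.

[12] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *FOCS*, 2020. arXiv:2111.02008.

[13] J. B. Orlin. Max flows in $O(nm)$ time, or better. In *STOC*, 2013.

[14] J.-C. Picard and H. D. Ratliff. A cut approach to the rectilinear distance facility location problem. *Operations Research*, 26(3):422–433, 1978.

[15] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS*, 26(3):362–391, 1983.

[16] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
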